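# Dense discontinuities of approximate solution maps on an open set of state-constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex problem with a bounded feasible set, the set of $\varepsilon$-optimal solutions is a locally Lipschitz function of $\varepsilon>0$. We show that, without convexity, even piecewise continuity is not generic in state-constrained optimal control. We construct a $C^1$-open set of control-affine problems, with five nonnegative states and controls in a fixed polytope, whose strong local minimum values are dense in an interval starting at the optimal value. For each of these problems, the approximate solution map is discontinuous on a dense subset of a fixed interval $]0,\varepsilon_0[$. The dynamics, costs, initial state and horizon may all be perturbed. We also give one fixed-endpoint polynomial example without state constraints, for which no persistence is claimed. In contrast, the approximate solution map of the dynamic Lotka–Volterra hunting problem with linear terminal payoff is locally Lipschitz at all but finitely many tolerances.

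2020 *Mathematics Subject Classification.* 49K40, 90C31, 49J15, 93C15.

*Key words and phrases.* Optimal control problem, approximate solution, local minimizer, state constraint, genericity, Lipschitz continuity.

## 1. Introduction

Optimization models are usually solved only up to a tolerance, so their approximate solution sets are basic objects of sensitivity analysis. Under convexity these sets behave much better than exact solution sets. Attouch and Wets [3] proved Lipschitz estimates for convex minimization, and estimates of this kind were later obtained for equilibrium problems [2, 7]. Anh, Danh, Duoc and Grace [1] extended them to set-valued equilibrium problems and applied them to two control models: a static Lotka–Volterra hunting problem and a linear cash balance problem. Both objectives are affine. Convexity is no longer available once the dynamics of the first model are restored, or the cost in the second couples balances with transfers.

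There are two usual substitutes for convexity. The first is a growth or second-order condition at a reference solution; see [8]. The second is genericity. Local minimizers of a generic smooth finite-dimensional program are nondegenerate [17], and for classes of control problems there are generic uniqueness and bang-bang results [5, 6]. One may therefore hope that a small perturbation of the data makes the approximate solution map piecewise Lipschitz, or at least continuous for small tolerances. The pathologies known to us do not exclude this. Kupka's counterexample to the Morse–Sard theorem [10] and the recent counterexamples to the sub-Riemannian Sard conjecture [12, 18] concern critical points, whereas discontinuities come only from local minimizers. Chattering can persist under perturbation [11], but it does not by itself create additional local minima.

The main objective of this paper is to show that this hope fails for problems with nonnegative states. On a $C^1$-open set of data, the local minimum values are dense in an interval above the optimal value (Theorem 3.6 and Corollary 4.1). Since the set is open, extra smoothness or analyticity does not help. It contains a problem with linear dynamics and bilinear cost, and an inward pointing condition holds throughout. To our knowledge, no such open set was known.

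The construction uses paths that spiral into a corner of the state constraint and choose between two circuits at each turn. We prescribe finitely many choices, minimize, and prove that the added restrictions are inactive. Spiral paths in an orthant are familiar from reflection problems [4], and minimization under inactive window constraints goes back to variational methods such as Mather's [13]. Filling an interval with subsums is Kakeya's argument [9], and Kupka [10] also obtains his critical values as subsums. The conclusion resembles Newhouse's phenomenon of infinitely many sinks [14], but no result from dynamical systems is used.

Section 2 relates discontinuities to local minima. Section 3 contains the construction, with and without state constraints. Section 4 treats a cash balance model and the dynamic Lotka–Volterra model. Section 5 states what remains open.

## 2. Preliminaries

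Let $\mathcal K$ be a nonempty compact metric space, let $J:\mathcal K\to\mathbb R$ be lower semicontinuous, and put $J_*=\min J$. For $\varepsilon\ge0$, let
$$\widetilde{\mathrm{Sol}}(\varepsilon)=\{x\in\mathcal K: J(x)\le J_*+\varepsilon\}.$$
This is the approximate efficient solution set of [1] for $F(x,y)=\{J(y)-J(x)\}$ and the cone $\mathbb R_+$. Continuity of set-valued maps refers to the Hausdorff distance.

**Definition 2.1.** A number is a *local minimum value* if it equals $J(x)$ for some local minimizer $x$ of $J$.

In Section 3, $\mathcal K$ is a set of trajectories with the uniform distance, so local minimizers are strong local minimizers.

**Lemma 2.2.** *The map $\widetilde{\mathrm{Sol}}$ is discontinuous at $\varepsilon>0$ if and only if $J_*+\varepsilon$ is a local minimum value. There are at most countably many such $\varepsilon$.*

*Proof.* As $\varepsilon'\downarrow\varepsilon$, the compact sets $\widetilde{\mathrm{Sol}}(\varepsilon')$ decrease, and hence converge, to $\widetilde{\mathrm{Sol}}(\varepsilon)$. As $\varepsilon'\uparrow\varepsilon$, they converge to the closure of $\{J<J_*+\varepsilon\}$. A point of $\widetilde{\mathrm{Sol}}(\varepsilon)$ lies outside this closure exactly when it is a local minimizer of value $J_*+\varepsilon$. Finally, each local minimum value is the infimum of $J$ over a member of a countable base. □

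A *word* is a finite sequence of the letters $a,b$. Its length is denoted by $|\omega|$, and juxtaposition denotes concatenation. The next lemma is a form of Kakeya's argument.

**Lemma 2.3.** *Let $V$ be a real function on words. Assume that there are numbers $\rho_n\to0$ such that, for all words $\omega,\omega'$,*

(i) $V(\omega a)=V(\omega)\le V(\omega b)\le V(\omega abb)$;

(ii) $V(\omega\omega')-V(\omega)\le\rho_{|\omega|}$.

*Then the closure of the range of $V$ contains $[V(\emptyset),V(b)]$.*

*Proof.* Put $W(\omega)=\sup_nV(\omega b^n)$ and $Z_\omega=[V(\omega),W(\omega)]$. Let $c\in Z_\omega$. If $c\ge V(\omega b)$, then $c\in Z_{\omega b}$. Otherwise
$$V(\omega a)\le c<V(\omega b)\le V(\omega abb)\le W(\omega a),$$
so $c\in Z_{\omega a}$. Thus every $c\in Z_\emptyset$ lies in $Z_\omega$ for words $\omega$ of every length, and $|c-V(\omega)|\le\rho_{|\omega|}$ for these words. □

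## 3. Dense local minimum values

### 3.1. A transfer network

Write $x=(x_0,\dots,x_4)\in\mathbb R^5$, let $e_0,\dots,e_4$ be the standard basis, and call $m(x)=\sum_i x_i$ the *mass*. Consider the directed graph formed by the two circuits
$$a:\ 0\to1\to2\to0,\qquad b:\ 0\to3\to4\to0.$$
Let $\beta\in[0.99,1[$, to be fixed below, and put $h=1-\beta$. With $ij$ running over the six edges, set
$$v_{ij}=\beta e_j-e_i,\qquad v_*=-\frac16\sum v_{ij}=\frac h6(2,1,1,1,1).\tag{1}$$
Let $U$ be the convex hull of these seven *generators*. The $v_{ij}$ span $\mathbb R^5$ because $\beta^3\ne1$, and $0$ is a combination of all generators with positive weights. Hence $0\in\operatorname{int}U$. Moreover, $m(v_{ij})=-h$ and $m(v_*)=h$.

Define
$$M=\begin{pmatrix}0&-\beta^{-1}&1&-\beta^{-1}&1\\ 1&0&-\beta^{-1}&1&1\\ -\beta^{-1}&1&0&-\beta^{-1}&-\beta^{-1}\\ 1&1&1&0&-\beta^{-1}\\ -\beta^{-1}&-\beta^{-1}&-\beta^{-1}&1&0\end{pmatrix},$$
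put $\lambda_l(v)=1+(Mv)_l$, and let
$$L_0(x,v)=m(x)+\langle x,Mv\rangle=\sum_l x_l\lambda_l(v).\tag{2}$$
The number $\lambda_l(v_{ij})=1+\beta M_{lj}-M_{li}$ is zero if $l\in\{i,j\}$. It equals $1+\beta+\beta^{-1}$ if $l$ is the third vertex of the circuit containing $ij$, and $\beta$ or $\beta^{-1}$ otherwise. Also, $\lambda_l(v_*)=2-\frac16\sum\lambda_l(v_{ij})$. Therefore, for every generator $v$,
$$\lambda_l(v)=0\ \text{ if } v=v_{ij}\text{ with }l\in\{i,j\},\qquad \tfrac12\le\lambda_l(v)\le4\ \text{ otherwise}.\tag{3}$$
In particular, $0\le L_0\le4m$ on $\mathbb R^5_+\times U$.

A *model path* is a Lipschitz curve $y$ in $\mathbb R^5_+$ with $\dot y\in U$ almost everywhere. Integrals along a path are taken over its whole domain. If $w$ is the weight of $v_*$ in $\dot y$, then $m(\dot y)=-h+2hw$ and $L_0(y,\dot y)\ge w\,m(y)/2$. So the derivative of $m(y)^2/2$ is at most $-hm(y)+4hL_0(y,\dot y)$, and
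$$\int m(y)\,ds\le\frac1{2h}+4\int L_0(y,\dot y)\,ds\qquad\text{if } m(y(0))=1.\tag{4}$$

**Definition 3.1.** The edges $12$ and $34$ are called *outer*. An *outer point* is a nonzero $q\in\mathbb R^5_+$ supported on an outer edge. A *transfer* along $ij$ is motion with velocity $v_{ij}$ until $x_i=0$. For an outer point $q$ and $\sigma\in\{a,b\}^{\mathbb N}$, the *tour* $Y_{q,\sigma}$ starts at $q$ and finishes the current circuit by transfers. We give this circuit the number $0$. The tour then runs through the circuits $\sigma_1,\sigma_2,\dots$ by transfers.

Each full circuit multiplies the mass by $\beta^3$. A tour reaches the origin at time $m(q)/h$, and $L_0$ vanishes along it.

**Lemma 3.2.** *Let $y$ be a model path on $[0,1/h]$ starting at an outer point of mass $1$. If $\int L_0(y,\dot y)\,ds=0$, then $y$ is a tour.*

*Proof.* For $s<1/h$ we have $m(y(s))\ge1-hs>0$. By (3), for almost every such $s$, the velocity is a convex combination of vectors $v_{ij}$ for which $\{i,j\}$ contains the support of $y(s)$. Hence $y$ stays in the coordinate planes of the six edges. Off the axes, its velocity in the plane of $ij$ is $v_{ij}$. Every maximal interval off the axes, except possibly an initial one, is therefore a complete transfer, and its length is the mass at its start.

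The path cannot remain on an axis during an interval. Indeed, the edges at a vertex have distinct other ends, so no convex combination of their velocities is parallel to that axis. Thus the transfers are locally finite in $[0,1/h[$ and follow each other without pause. □

We next record the timing of tours. Define the *gates*
$$G_a=\{x: x_1+x_2\ge\tfrac34m(x)\},\qquad G_b=\{x: x_3+x_4\ge\tfrac34m(x)\}.$$
During its circuit number $j$, a tour $Y$ meets only the gate of that circuit, and does so on a time interval $I_j$. Let $C_j\subset I_j$ be the interval on which both coordinates of the outer edge are at least $m(Y)/3$.

Let $r_j$ be the mass at the start of circuit $j\ge1$. In units of $r_j$, measured from that start, the circuit lasts $1+\beta+\beta^2$, and
$$I_j=\Big[\frac3{3+\beta},\,1+\beta+\frac{\beta^2}{1+3\beta}\Big],\qquad C_j=\Big[1+\frac\beta{1+2\beta},\,1+\frac{2\beta}{2+\beta}\Big].$$
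Circuit $0$ is a final part of such a circuit. As $\beta\to1$, the intervals $C_j,I_j,I_{j+1},I_{j+2}$ tend in these units to
$$[\tfrac43,\tfrac53],\quad[\tfrac34,\tfrac94],\quad[\tfrac{15}4,\tfrac{21}4],\quad[\tfrac{27}4,\tfrac{33}4],$$
and $m(Y)/r_j\to1$ on them. Put $N=300$. We can therefore fix $\beta$ so close to $1$ that, for every tour and every $j\ge1$:

**(T1)** If $s\in I_{j-1}$, $s'\in I_i$ and $2\le(s'-s)/m(Y(s))\le4$, then $i=j$.

**(T2)** If $s\in I_{j-1}$ and $s'\in I_j$, and if $s\in C_{j-1}$ or $s'\in C_j$, then $2.05\le(s'-s)/m(Y(s))\le3.95$.

**(T3)** The length of $C_j$ is at least $r_j/4$, and $\beta^{20N}\ge0.99$.

Finally, put $\Phi(y)=\int y_3\,ds$. If $m(q)=1$, then $r_j=r_1\beta^{3(j-1)}$ with $\beta^2\le r_1\le1$, and
$$\Phi(Y_{q,\sigma})=\varphi(q)+\frac{\beta(1+\beta)}2\sum_{j\ge1:\ \sigma_j=b}r_j^2,\tag{5}$$
where $\varphi(q)$ is the contribution of circuit $0$.

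Call $(\pi,\pi')$ a *saving pair* if it is $(b,a)$ or $(abb,b)$. Suppose that $\sigma$ begins with $\alpha\pi$, where $|\alpha|\le N$, and let $\sigma'=\alpha\pi'aaa\cdots$. By (5) and (T3),
$$\Phi(Y_{q,\sigma})-\Phi(Y_{q,\sigma'})\ge\beta^{6N+6}(\beta^6+\beta^{12}-1)\ge\tfrac34.\tag{6}$$

### 3.2. State-constrained problems

Consider the problem

**(OCP):** minimize $J(x)=\displaystyle\int_0^TL(t,x,\dot x)\,dt+g(x(T))$ subject to
$$\dot x=f(t,x)+B(t,x)u,\qquad u(t)\in U,\qquad x(t)\in\mathbb R^5_+,\qquad x(0)=\bar x.$$
Here $f,B,L,g$ are continuous, and $L$ is affine in its last argument.

For $0<\kappa\le10^{-2}$, put $\delta=\kappa^2$ and $\eta=\kappa/100$. For an outer edge $ij$, let $d_{ij}(x)=\sum_{l\ne i,j}|x_l|$. A point $x$ is *good* if $m(x)>0$ and, for some outer edge $ij$,
$$\min\{x_i,x_j\}\ge m(x)/3,\qquad d_{ij}(x)\le\eta\,m(x).$$
We impose the following assumptions, for all $t\in[0,T]$, all $x\in\mathbb R^5_+$ with $m(x)\le10$, and all $v\in2U$:

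**(A1)** $(1-\delta)U\subseteq f(t,x)+B(t,x)U\subseteq(1+\delta)U$.

**(A2)** $|L(t,x,v)-L_0(x,v)-\kappa x_3|\le\delta\,m(x)$.

**(A3)** $g(x)\ge g(0)=0$.

**(A4)** $\bar x$ is good, $\frac12\le m(\bar x)\le1$, and $2/h\le T\le4/h$.

By (A1) and (A4), admissible trajectories have mass at most $9$ and uniformly bounded velocities. The Arzelà–Ascoli theorem and weak* compactness of the controls show that they form a compact set $\mathcal K$ in the uniform distance. The functional $J$ is continuous on $\mathcal K$, since $L$ is affine in the velocity.

**Definition 3.3.** A *schedule* of $x\in\mathcal K$ for a word $\omega$ of length $n$ is a sequence $0=t_0\le\dots\le t_n\le T$ such that, for $1\le j\le n$,
$$x(t_j)\in G_{\omega_j},\qquad 2m(x(t_{j-1}))\le t_j-t_{j-1}\le4m(x(t_{j-1})).\tag{7}$$
Step $j$ is *strict* if both inequalities, and the inequality defining the gate, are strict. A time $\tau$ is a *restart time* of $x$ if $x(\tau)$ is good and $T-\tau\ge2m(x(\tau))/h$.

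Let $\mathcal K_\omega$ be the set of trajectories having a schedule for $\omega$. It is closed, and $\mathcal K_{\omega\omega'}\subseteq\mathcal K_\omega$. By (A4), $0$ is always a restart time.

At a restart time we can replace the future of a trajectory by any tour. Let $\xi\in\mathbb R^5_+$ be a good point of mass $1$. If its outer edge is $12$, perform the transfers $34$, $40$, $01$. If it is $34$, perform $12$, $20$, $03$. This takes time at most $3\eta$ and ends at an outer point. Continue with the tour given by $\sigma$, and call the resulting model path $R_{\xi,\sigma}$. Its mass at time $s$ is $1-hs$, so
$$\int L_0(R_{\xi,\sigma},\dot R_{\xi,\sigma})\,ds\le12\eta,\qquad \Phi(R_{\xi,\sigma})\le\int m(R_{\xi,\sigma})\,ds=\frac1{2h}.\tag{8}$$
By (5),
$$\Phi(R_{\xi^\nu,\sigma^\nu})\to\Phi(Y_{q,\sigma})\quad\text{if }\eta\to0,\ \xi^\nu\to q,\text{ and }\sigma^\nu\to\sigma\text{ letter by letter}.\tag{9}$$

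Given a trajectory $x$ up to a restart time $\tau$, put $\mu=m(x(\tau))$ and $\xi=x(\tau)/\mu$. Let $x^\sigma$ agree with $x$ up to time $\tau$, then follow
$$t\mapsto\mu R_{\xi,\sigma}\big((1-\delta)(t-\tau)/\mu\big)$$
until it reaches the origin, and then rest there.

**Lemma 3.4.** *Assume (A1)–(A4). Then $x^\sigma\in\mathcal K$, and the following statements hold.*

(a) *If $x$ has a schedule for $\alpha$ ending at $\tau$, then $x^\sigma\in\mathcal K_{\alpha\sigma_1\cdots\sigma_j}$ for every $j$.*

(b) *For $x\in\mathcal K$, let $y(s)=x(\tau+\mu s/(1+\delta))/\mu$ be its rescaled future, and put $A=\int L_0(y,\dot y)\,ds$. Then $y$ is a model path and*
$$\frac{J(x)-J(x^\sigma)}{\mu^2}\ge(1-24\delta)A+\kappa\big(\Phi(y)-\Phi(R_{\xi,\sigma})\big)-12\eta-\frac{6\delta}h.\tag{10}$$

*Proof.* By (A1), $x^\sigma$ is admissible and $y$ is a model path. The trajectory $x^\sigma$ reaches the origin at time $\tau+\mu/((1-\delta)h)\le T$.

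For (a), append to the schedule the times corresponding to the midpoints of $C_1,\dots,C_j$. By (T2), each new time step, divided by the mass at its start, lies between $2.05(1-3h\eta)$ and $(3.95+3\eta)/(1-\delta)$. Hence (7) holds.

For (b), consider a piece $t\mapsto\mu z(c(t-\tau)/\mu)$ of an admissible trajectory, where $z$ is a model path and $c=1\pm\delta$. A change of variables gives
$$\Big|\mu^{-2}\int L\,dt-\int L_0(z,\dot z)\,ds-\kappa\Phi(z)\Big|\le6\delta\int m(z)\,ds.$$
Indeed, the term $\langle z,M\dot z\rangle$ is unaffected by $c$, the term $m(z)+\kappa z_3\le2m(z)$ is divided by $c$, and the error in (A2) contributes at most $2\delta m(z)$.

Apply this estimate to $z=y$ using (4), and to $z=R_{\xi,\sigma}$ using (8). Resting at the origin costs nothing by (A2), and $g(x(T))\ge g(0)$. This proves (10). □

Taking $\tau=0$ shows that every $\mathcal K_\omega$ is nonempty. We may therefore define
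$$V(\omega)=\min_{\mathcal K_\omega}J.$$
The next lemma carries a minimizer from one restart time to another. Its conclusion is uniform in the mass $\mu$, which is why a perturbation of fixed size cannot destroy the structure at small scales.

**Lemma 3.5.** *The following holds for every sufficiently small $\kappa$ and all data satisfying (A1)–(A4). Let $x$ minimize $J$ on $\mathcal K_\omega$, with schedule $t_0,\dots,t_n$. Assume that $t_k$ is a restart time, and put $\mu=m(x(t_k))$.*

(a) *There are an index $k'\in\{k+1,\dots,k+N\}$, a word $\omega'$ of length $\max\{n,k'\}$ beginning with $\omega$, and a schedule $(t'_j)$ of $x$ for $\omega'$ such that:*

- *$t_j'=t_j$ for $j\le k$, and steps $k+1,\dots,k'$ are strict;*
- *$t'_{k'}$ is a restart time, and $m(x(t'_{k'}))\le\beta\mu$.*

(b) *If $\omega=\alpha\pi$, where $k\le|\alpha|\le k+N$ and $(\pi,\pi')$ is a saving pair, then $V(\alpha\pi')\le V(\omega)-\kappa\mu^2/2$.*

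*Proof.* Suppose there is a sequence of counterexamples with $\kappa\to0$. We suppress its index, pass to subsequences freely, and show that (a) and (b) eventually hold. We use the notation of Lemma 3.4 with $\tau=t_k$.

*Step 1: the rescaled futures converge to a tour.* Take any infinite sequence beginning with $\omega_{k+1}\cdots\omega_n$. The corresponding competitor belongs to $\mathcal K_\omega$, so the left side of (10) is nonpositive. Since $\Phi(y)\ge0$, estimate (8) gives $A\to0$.

The domain of $y$ contains $[0,1/h]$. Along a subsequence, $y$ converges uniformly there to a model path $Y$ with zero $L_0$-cost. Its starting point $q$ is an outer point of mass $1$. By Lemma 3.2, $Y=Y_{q,\sigma}$ for some $\sigma$. Since $y_3\ge0$,
$$\liminf\Phi(y)\ge\Phi(Y).\tag{11}$$
From now on, $I_j$ and $C_j$ refer to $Y$.

*Step 2: the tour has the prescribed letters.* Put $p=n-k$ and $s_j=(1+\delta)(t_{k+j}-t_k)/\mu$ for $0\le j\le p$. We may assume that $p$ is constant or tends to infinity. We claim that, along a diagonal subsequence, for each fixed $j\ge1$ that is eventually at most $p$,
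$$s_j\to\bar s_j\in I_j,\qquad \omega_{k+j}=\sigma_j\ \text{ eventually}.\tag{12}$$

We have $\bar s_0=0\in I_0$. Suppose $s_{j-1}\to\bar s_{j-1}\in I_{j-1}$. By (7), we may assume that the letter $\omega_{k+j}$ is constant and that $s_j\to\bar s_j$, with
$$2\le\frac{\bar s_j-\bar s_{j-1}}{m(Y(\bar s_{j-1}))}\le4.$$
Since $1/h-\bar s_{j-1}=m(Y(\bar s_{j-1}))/h$, we have $\bar s_j<1/h$. Also, $Y(\bar s_j)\in G_{\omega_{k+j}}$. Now (T1) gives (12).

*Step 3: there is another good point.* Replace the first $p$ letters of $\sigma$ by $\omega_{k+1}\cdots\omega_n$. By (12), the resulting sequences converge to $\sigma$ letter by letter. Their competitors belong to $\mathcal K_\omega$. Using (9) and (11) in (10), and recalling that $\delta=\kappa^2$ and $\kappa=100\eta$, we obtain
$$A\le12\eta+o(\kappa)\le13\eta.\tag{13}$$

By (T3), for $1\le j\le N$ we can choose a compact interval $C'_j$ of length $1/5$ in the interior of $C_j$. Let $d$ denote the function $d_{12}$ or $d_{34}$ belonging to circuit $j$. Eventually, on $C'_j$, both outer coordinates of $y$ exceed $m(y)/3$, while $d(y)<m(y)/3$ and $m(y)\ge1/2$.

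On $C'_j$ we have $L_0(y,\dot y)\ge d(y)/2$. For the generator of the outer edge, this is immediate from (3). For every other generator, (3) gives $L_0\ge m(y)/6$. If none of these intervals contained a time at which $y$ is good, then
$$A\ge N\cdot\frac15\cdot\frac\eta4=15\eta,$$
contrary to (13). Hence $y(s)$ is good for some $s\in C'_i$ with $1\le i\le N$. We may assume that $i$ is constant and $s\to\bar s$.

*Step 4: proof of (a).* Put $k'=k+i$. If $p<i$, extend $\omega$ by $\sigma_{p+1}\cdots\sigma_i$. After $t_k$, use the following rescaled times: the midpoints of $C_1,\dots,C_{i-1}$, then $s$, and then the old times $s_{i+1},\dots,s_p$, if any.

By (12), (T2) and uniform convergence, steps $k+1,\dots,k'$ are eventually strict. For the same reason, step $k'+1$, if present, satisfies (7). Later steps are unchanged.

Since $\bar s>2$, we have $m(y(s))\to1-h\bar s<\beta$. Finally,
$$\frac{T-t'_{k'}}\mu\ge\frac2h-s\longrightarrow\frac2h-\bar s>\frac2h(1-h\bar s).$$
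So $t'_{k'}$ is eventually a restart time.

*Step 5: proof of (b).* Here $p\le N+3$, so we may assume that the remaining word is a fixed word $\alpha'\pi$ with $|\alpha'|\le N$. By (12), $\sigma$ begins with $\alpha'\pi$. Put $\sigma'=\alpha'\pi'aaa\cdots$. Then $x^{\sigma'}\in\mathcal K_{\alpha\pi'}$. By (6) and (9)–(11),
$$\frac{J(x)-J(x^{\sigma'})}{\mu^2}\ge\kappa\Big(\frac34-\frac{12}{100}-o(1)\Big)\ge\frac\kappa2.$$
Thus both conclusions eventually hold, a contradiction. □

**Theorem 3.6.** *Let $\kappa>0$ be sufficiently small, and assume (A1)–(A4). Then the local minimum values of (OCP) are dense in $[J_*,J_*+\kappa/8]$. Consequently, $\widetilde{\mathrm{Sol}}$ is discontinuous on a dense subset of $]0,\kappa/8[$.*

*Proof.* Let $x$ minimize $J$ on $\mathcal K_\omega$, and put $n=|\omega|$. Apply Lemma 3.5(a) repeatedly, starting with $k_0=0$, until the index exceeds $n$. We obtain
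$$0=k_0<\dots<k_r\le n<k_{r+1},\qquad k_{j+1}-k_j\le N.$$
The mass at the restart time with index $k_j$ is at most $\beta^j$. At the end, $x$ has a schedule with only strict steps for a proper extension of $\omega$.

The same times form a schedule for every admissible trajectory uniformly close to $x$. Hence $x$ is an interior point of $\mathcal K_\omega$, and $V(\omega)$ is a local minimum value. Since the extension is proper, we also have
$$V(\omega)=\min\{V(\omega a),V(\omega b)\}.$$

If $\omega=\alpha\pi$ for a saving pair $(\pi,\pi')$, apply Lemma 3.5(b) at the last $k_j\le|\alpha|$. As $\omega$ is arbitrary, this gives
$$V(\alpha a)<V(\alpha b)<V(\alpha abb)\quad\text{for every word }\alpha.$$
So Lemma 2.3(i) holds. For $\omega=b$ and $k=0$, Lemma 3.5(b) also gives
$$V(b)\ge V(a)+\kappa\,m(\bar x)^2/2\ge J_*+\kappa/8.$$

To check Lemma 2.3(ii), restart at the index $k_r$ with any sequence beginning with $\omega_{k_r+1}\cdots\omega_n\omega'$. The competitor lies in $\mathcal K_{\omega\omega'}$. By (8) and (10),
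$$V(\omega\omega')-V(\omega)\le\beta^{2r}\Big(\frac\kappa{2h}+12\eta+\frac{6\delta}h\Big).$$
Since $r\ge n/N-1$, the right side tends to zero as $n\to\infty$. Lemmas 2.3 and 2.2 complete the proof. □

**Remark 3.7.** By Lemma 2.2, the set of discontinuities is always countable, so density cannot be improved to positive measure. The instability also affects parameters of the objective. For the objective $\theta J$ with $\theta>0$, the $\varepsilon$-solution set is $\widetilde{\mathrm{Sol}}(\varepsilon/\theta)$. For each fixed $\varepsilon>0$, it is therefore discontinuous on a dense set of values $\theta>8\varepsilon/\kappa$.

### 3.3. A polynomial problem without state constraints

Attach to each of the edges $01,20,03,40$ its vector $v_{ij}$. Attach to each outer edge $ij$ the six vectors
$$v_{ij}\pm\tfrac14(e_l-e_j),\qquad l\notin\{i,j\}.$$
Denote these sixteen vectors by $z_1,\dots,z_{16}$. If $z_k$ is attached to $ij$, put $Q_k(x)=\sum_{l\ne i,j}x_l^2$. Consider the problem

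**(PCP):** minimize $\displaystyle\int_0^{1/h}\Big(\sum_ku_kQ_k(x)+\frac32\kappa x_3^2\Big)dt$ subject to
$$\dot x=\sum_ku_kz_k,\quad u_k\ge0,\quad\sum_ku_k=1,\quad x(0)=\frac{e_1+e_2}2,\quad x(1/h)=0.$$

The dynamics are linear. The integrand is affine in the control and convex quadratic in the state. Let $J(x)$ be the least cost of a control generating $x$. By weak* compactness, this minimum is attained,the set of admissible trajectories is compact, and $J$ is lower semicontinuous.

**Theorem 3.8.** *For every sufficiently small $\kappa>0$, the local minimum values of (PCP) are dense in $[J_*,J_*+\kappa/2]$.*

*Proof.* We keep the tours, gates and schedules, and now set $\delta=0$, $\eta=\sqrt\kappa$ and $T=1/h$. Since $m(z_k)=-h$, every trajectory satisfies $T-t=m(x(t))/h$. We therefore call any time at which $x$ is good a restart time. For a rescaled future $y$ with its least-cost control, put
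$$A=\int\sum_ku_kQ_k(y)\,ds,\qquad\Phi(y)=\frac32\int y_3^2\,ds.$$
Apart from (T1)–(T3), the proof of Lemma 3.5 used four facts. We verify their counterparts.

*Paths of zero cost.* A limit path with $A=0$ stays in the six coordinate planes. Off the axes, its velocity in the plane of $ij$ is a combination of vectors attached to $ij$ and is tangent to that plane. So it equals $v_{ij}$.

The path cannot remain on an axis. For axis $0$, the argument of Lemma 3.2 applies. For an end of an outer edge, all six attached vectors have components of the same strict sign at the other end. Their weights must therefore vanish, and the remaining vector is not parallel to the axis.

If the path left axis $j$ in the plane of an incoming edge $ij$, then $y_i$ would become negative and keep decreasing. This contradicts $y(1/h)=0$. So it leaves only along outgoing edges and, as in Lemma 3.2, is a tour.

*Values of tours.* A circuit $b$ now contributes $\frac12\beta^2(1+\beta)r_j^3$ to $\Phi$. The difference in (6) is at least $\beta^{9N+9}(\beta^9+\beta^{18}-1)\ge3/4$.

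*Competitors.* From a good point $\xi$ of mass $1$, use the vectors attached to its outer edge to bring the other three coordinates to zero in turn. This takes time at most $4\eta$ and contributes at most $4\eta^3$ to $A$. For small $\kappa$, it ends at an outer point. Continue with a tour to define $R_{\xi,\sigma}$. Then $\Phi(R_{\xi,\sigma})$ is uniformly bounded, (9) holds, and $x^\sigma$ reaches the origin exactly at time $T$. Lemma 3.4(a) again follows from (T2). By scaling, (10) becomes
$$\frac{J(x)-J(x^\sigma)}{\mu^3}\ge A+\kappa\big(\Phi(y)-\Phi(R_{\xi,\sigma})\big)-4\kappa^{3/2}.$$

*Return to a good point.* The last inequality replaces (13) by $A=o(\kappa)$. On $C'_1$, every $Q_k(y)$ is at least $d(y)^2/3$. For the outer edge this is the Cauchy–Schwarz inequality, and for other edges $Q_k(y)\ge m(y)^2/9$. If $y$ were nowhere good on $C_1'$, we would have $A\ge\eta^2/60=\kappa/60$, a contradiction.

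Thus Lemma 3.5 holds with $\mu^3$ in place of $\mu^2$. The proof of Theorem 3.6 then applies, with $m(x(0))=1$. □

## 4. Applications

We now return to the two kinds of models considered in [1].

### 4.1. A cash balance problem

Following the usual interpretation of cash balance models [15], regard $x_0,\dots,x_4$ as the balances of five accounts that cannot be overdrawn. The control $v_{ij}$ moves money from account $i$ to account $j$ with a proportional fee $h$, and $v_*$ is a deposit. Fix $\kappa$ as in Theorem 3.6, and consider

**(CBP):** minimize $\displaystyle\int_0^{3/h}\big(m(x)+\kappa x_3+\langle x,Mu\rangle\big)\,dt+m(x(3/h))$ subject to
$$\dot x=u\in U,\qquad x\ge0,\qquad x(0)=\bar x_*.$$

Here $\bar x_*$ has positive coordinates, lies in the interior of the set of good points, and has mass $3/4$. The cost is chosen for the construction and is not derived from economic data.

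We embed (CBP) in the class of problems
$$\min\int_0^T\big(\ell_0(t,x)+\langle\ell(t,x),u\rangle\big)\,dt+g(x(T))\tag{14}$$
under the constraints of (OCP). The functions $f,B,\ell_0,\ell,g$ are of class $C^1$, with the $C^1$ topology on $[0,4/h]\times\{x\ge0:m(x)\le10\}$. The initial state $\bar x$ and the horizon $T$ are also part of the data.

**Corollary 4.1.** *Put $\varepsilon_0=\kappa/8$. There is a neighborhood of the data of (CBP) on which every problem (14) has the following properties.*

(a) *Its strong local minimum values are dense in $[J_*,J_*+\varepsilon_0]$.*

(b) *At a dense set of $\varepsilon\in\,]0,\varepsilon_0[$, the set of $\varepsilon$-optimal trajectories is discontinuous in the uniform norm, and the set of $\varepsilon$-optimal controls is discontinuous in every $L^p$ norm, $1\le p\le\infty$.*

(c) *Some optimal trajectory is a uniform limit of nonoptimal strong local minimizers.*

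*Proof.* Near the data of (CBP), the matrix $B$ is invertible and (A4) holds. Since $0\in\operatorname{int}U$, so does (A1).

Put $P=(B^{-1})^{\mathsf T}\ell$ and $P_0=\ell_0-\langle P,f\rangle$. The running cost equals $P_0(t,x)+\langle P(t,x),\dot x\rangle$. The functions $P_0$ and $P$ are $C^1$-close to $m(x)+\kappa x_3$ and $M^{\mathsf T}x$, respectively. Define
$$L(t,x,v)=P_0(t,x)-P_0(t,0)-\langle\partial_tP(t,0),x\rangle+\langle P(t,x)-P(t,0),v\rangle,$$
$$\tilde g(x)=g(x)-g(0)+\langle P(T,0),x\rangle.$$
Integration by parts shows that the cost in (14) differs from $\int_0^TL\,dt+\tilde g(x(T))$ by a constant. In a small enough neighborhood, the mean value theorem gives (A2) and $\tilde g(x)\ge m(x)/2$. Theorem 3.6 proves (a) and the first part of (b).

Gronwall's inequality gives $\|x-x'\|_\infty\le C\|u-u'\|_1$ for admissible pairs. So the control of a strong local minimizer has positive $L^p$ distance from all controls of smaller cost. This proves the rest of (b).

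For (c), take local minimizers whose values decrease strictly to $J_*$, and pass to a uniformly convergent subsequence. □

**Remark 4.2.** The constraints in (CBP) are regular. Their gradients are linearly independent, and $v_*$ points strictly into the orthant. The feasible set is bounded and convex. Thus the only hypothesis of [1, Theorem 3.7] that fails is the convexity condition on the objective.

Multiplying the running cost by any $\theta>0$ preserves Corollary 4.1, with $\varepsilon_0=\theta\kappa/8$. To see this, divide the whole cost by $\theta$; the terminal cost still satisfies (A3). At $\theta=0$ the problem is linear, and [1] gives Lipschitz continuity away from $\varepsilon=0$. So open sets of problems with dense discontinuities accumulate at a linear problem.

### 4.2. The dynamic Lotka–Volterra model

Consider the system
$$\dot\zeta=\zeta(a_1-b_1\xi-c_1u_1),\qquad\dot\xi=\xi(a_2\zeta-b_2-c_2u_2)$$
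on $[0,T]$, with positive coefficients and fixed positive initial populations. The control ranges over $\mathcal U=L^\infty([0,T];[0,1]^2)$, where $\mathbb R^2$ carries the maximum norm. For $\mu\in\mathbb R^2$, put
$$J_\mu(u)=-\mu_1\zeta(T)-\mu_2\xi(T).$$
Let $J_*(\mu)$ be the optimal value, and let $\widetilde{\mathrm{Sol}}(\varepsilon,\mu)\subseteq\mathcal U$ be the set of $\varepsilon$-optimal controls. Problems of this type go back to Yosida [19]. Corollary 4.3 of [1] treats the static version.

**Theorem 4.3.** *For each $\bar\mu\ne0$, there is a finite, possibly empty, set $Z\subset\,]0,\infty[$ such that $\widetilde{\mathrm{Sol}}$ is Lipschitz in the $L^\infty$ Hausdorff distance near $(\bar\varepsilon,\bar\mu)$ for every $\bar\varepsilon\in\,]0,\infty[\,\setminus Z$.*

*Proof.* The first equation bounds $\zeta$ from above, and the second then bounds $\xi$. Both logarithmic derivatives are therefore bounded. So all trajectories lie in one compact subset of $]0,\infty[^2$.

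Linearization in the variables $\log\zeta,\log\xi$ gives
$$J_\mu'(u)w=\int_0^T(c_1\psi_1w_1+c_2\psi_2w_2)\,dt,$$
where
$$\dot\psi_1=-a_2\zeta\psi_2,\qquad\dot\psi_2=b_1\xi\psi_1,\qquad\psi(T)=(\mu_1\zeta(T),\mu_2\xi(T)).$$
For $\mu$ near $\bar\mu$, the Taylor remainder is at most $C\|w\|_\infty^2$. Put
$$\Gamma_\mu(u)=\max_{w\in\mathcal U}J'_\mu(u)(u-w)\ge0.$$
Weak* convergence of controls implies uniform convergence of states and adjoints. Hence $J_\mu(u)$ and $\Gamma_\mu(u)$ are jointly continuous when $\mathcal U$ carries its compact weak* topology.

Suppose $\Gamma_{\bar\mu}(u)=0$. The adjoint $\psi$ is nonzero and rotates with angular velocity
$$\frac{b_1\xi\psi_1^2+a_2\zeta\psi_2^2}{\psi_1^2+\psi_2^2},$$
which lies between two positive constants. So $u$ takes values at the vertices of the square and has a uniformly bounded number of switchings. Moreover, $u_i$ switches only where $\psi_i=0$.

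For a fixed sequence of vertices, the cost is analytic in the switching times on a neighborhood of their closed simplex. Its derivative with respect to a switching time $t$ is
$$\sum_ic_i\psi_i(t)\big(u_i(t-)-u_i(t+)\big),$$
which vanishes at $u$. A real-analytic function takes only finitely many values on its critical points in a compact set [16]. Hence
$$Z=\{J_{\bar\mu}(u)-J_*(\bar\mu):\Gamma_{\bar\mu}(u)=0\}\setminus\{0\}$$
is finite.

Let $\bar\varepsilon>0$ lie outside $Z$. By compactness, there is $\gamma>0$ such that $\Gamma_\mu(u)\ge\gamma$ whenever $|\mu-\bar\mu|\le\gamma$ and $|J_\mu(u)-J_*(\mu)-\bar\varepsilon|\le\gamma$.

Take such a $\mu$, take $\varepsilon_1<\varepsilon_2$ close to $\bar\varepsilon$, and let $u\in\widetilde{\mathrm{Sol}}(\varepsilon_2,\mu)\setminus\widetilde{\mathrm{Sol}}(\varepsilon_1,\mu)$. Choose $w$ attaining $\Gamma_\mu(u)$, and put $s=2(\varepsilon_2-\varepsilon_1)/\gamma$. We may assume $s\le\min\{1,\gamma/(2C)\}$. Then
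$$J_\mu(u+s(w-u))\le J_\mu(u)-\gamma s+Cs^2\le J_*(\mu)+\varepsilon_1.$$
Thus $\widetilde{\mathrm{Sol}}(\cdot,\mu)$ has Lipschitz constant $2/\gamma$ near $\bar\varepsilon$.

Finally, $|J_\mu-J_{\mu'}|\le C'|\mu-\mu'|$ on $\mathcal U$, so
$$\widetilde{\mathrm{Sol}}(\varepsilon,\mu)\subseteq\widetilde{\mathrm{Sol}}(\varepsilon+2C'|\mu-\mu'|,\mu').$$
Combining the two estimates, as in [1, Theorem 3.9], gives joint Lipschitz continuity. □

## 5. Conclusion

The convexity assumption behind Lipschitz estimates for approximate solutions cannot, in general, be replaced by genericity. On an open set of control-affine problems with five nonnegative states, the approximate solution map is continuous on no open interval of sufficiently small tolerances. Particular nonconvex models can still be stable outside a finite set of tolerances, as the Lotka–Volterra model shows.

The persistence in Corollary 4.1 uses the corner of the state constraint. Theorem 3.8 shows that dense local minimum values also occur for polynomial data without state constraints, but we have not proved that they persist in that setting. We also do not know the least state dimension in which Corollary 4.1 can hold.
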